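\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{Quantile-based MANOVA in high dimensions:\\ Bootstrap inference under arbitrary dependence\\ and the optimal detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Quantile-based MANOVA tests linear hypotheses about vectors of marginal quantiles in heteroscedastic factorial designs. Baumeister, Ditzhaus and Pauly justified it by a limit theorem and a bootstrap theorem for a fixed dimension $d$. We let the dimension grow. For Lipschitz marginal densities and smallest group size $n$, the two original approximations extend to $d=o(\sqrt n)$ and can fail beyond this order. We construct a cross-fitted statistic and a half-sample bootstrap for which both theorems hold for $d=o(n^2)$, with finite-sample error bounds. Nothing is assumed about the dependence between components, moments, symmetry or balance. Under a mild condition on the bivariate copulas, the test has the same power as in the Gaussian model with known covariance. For $d/n^2\to\infty$ no valid test has this power, and we show that the two-sample detection boundary for the squared Euclidean distance is $\sqrt d/n+d/n^2$.

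\medskip\noindent
\textbf{Keywords:} Cross-Fitting; Factorial Designs; Half-Sample Bootstrap; High-Dimensional Data; Marginal Quantiles; Minimax Testing

\section{Introduction}
Expression profiles, spectra and sensor records provide hundreds or thousands of outcomes per subject. These outcomes are often skewed, heavy-tailed and strongly dependent. Marginal medians are then natural effect measures, since they always exist and can be read outcome by outcome.

For factorial designs, \citet{BDP} developed tests about such vectors of quantiles, building on the univariate method of \citet{DFP} and the central limit theorem of \citet{BR}. They showed that quadratic forms in the sample quantiles have a weighted $\chi^2$ limit and that Efron's bootstrap reproduces it. The dimension $d$ and the number $k$ of groups are fixed in their theorems, and all groups have sizes of the same order.

High-dimensional theory is available for other estimands. \citet{CQ} removed the diagonal terms from the squared distance of two sample means. \citet{WX} calibrated this statistic for arbitrary covariance matrices, under a fourth-moment condition, by changing the signs of differences of paired observations. The closest robust result known to us is that of \citet{FW}. They prove a weighted $\chi^2$ approximation and bootstrap validity for a two-sample spatial-sign test under general correlation; for bounded spectra they allow $d=o(n^2/\log^2(d+n))$. Their populations are elliptically symmetric, so that all notions of centre coincide. Without symmetry, neither means nor spatial signs address hypotheses about marginal quantiles. We are not aware of an earlier high-dimensional version of the two theorems of \citet{BDP}.

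We obtain both theorems for a modified statistic
\begin{enumerate}
\item for $d=o(n^2)$, where $n$ is the smallest group size, and for $kd=o(n^2)$ in one-way layouts with many groups,
\item under arbitrary dependence between the components and a local Lipschitz condition on the marginal densities,
\item with finite-sample error bounds and without any balance condition,
\item and without estimating a density or a covariance matrix.
\end{enumerate}
The original approximations can fail as soon as $d/\sqrt n\to\infty$, even with normal margins. The order $n^2$, in turn, is a barrier for every test.

Several ingredients are borrowed. Multiplying estimates from disjoint subsamples is a standard device for quadratic functionals. Our resampling scheme adapts the paired sign changes of \citet{WX} to a nonlinear estimator. Its analysis uses the Lindeberg method, as theirs does, and the two-copy argument of \citet{Hoe}. Projections of order statistics go back to \citet{Sti}. The main new step is Lemma~\ref{lem:lin}. It uses the Fourier expansion of Boolean functions \citep{OD} to show that the projection remainders of two sample quantiles are nearly uncorrelated whenever their linear parts are, whatever the copula.

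Section~\ref{sec:setup} introduces the model. The test and the main theorems follow in Section~\ref{sec:methods}, and Section~\ref{sec:limits} determines how far the dimension can grow. All proofs are in the appendix.

\section{Motivation and Set-Up}\label{sec:setup}
Let $X_{ij}=(X_{ij1},\dots,X_{ijd})^\top$, $i\le k$, $j\le n_i$, be independent, and identically distributed within each group $i$. Put $n=\min_in_i$. After dropping at most three observations per group, $N_i=n_i/4$ is an integer. Let $Q_{i\ell}$ be the quantile function of $X_{i1\ell}$, fix $p\in(0,1)$, and stack the numbers $q_{i\ell}=Q_{i\ell}(p)$ group by group into $q\in\R^{kd}$. The sample quantile of $N$ numbers is their $\lceil Np\rceil$-th order statistic. For an orthogonal projection $T$ we test
\[
\mathcal H_0:\ Tq=0 .
\]
With the centring matrix $P_k$, the one-way hypothesis has $T=P_k\otimes I_d$, and the hypothesis of no interaction in a two-way layout has $T=P_a\otimes P_b\otimes I_d$.

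Fix an interval $I=[p-\eps,p+\eps]\subset(0,1)$ with $\eps>0$. Fix also a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(h)\ge h$ on $[0,1]$, and write $\omega_n=\omega(n^{-1/2})$. The following condition is assumed throughout.

\begin{ass}\label{ass:marg}
Each $Q_{i\ell}$ is absolutely continuous on $I$, and there are numbers $s_{i\ell}>0$ such that $|Q_{i\ell}'(u)/s_{i\ell}-1|\le\omega(|u-p|)$ for almost all $u\in I$.
\end{ass}

Here $1/s_{i\ell}$ is the density at $q_{i\ell}$, and these scales are unrestricted. Finitely many densities that are continuous and positive at their quantiles, as in \citet{BDP}, satisfy the assumption for some $\eps$ and $\omega$. If the densities, after rescaling, are uniformly Lipschitz and bounded away from zero on $Q_{i\ell}(I)$, we can take $\omega(h)=Kh$. We call this the \emph{Lipschitz case}.

The letter $C$ denotes constants that depend only on $p$, $\eps$, $\omega$ and, where it occurs, $K$. All other quantities, including $k$, $d$ and the distributions, may depend on $n$. Limits refer to $n\to\infty$ along arbitrary such sequences and are therefore uniform.

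By the distributional transform, $X_{ij\ell}=Q_{i\ell}(U_{ij\ell})$ almost surely, where the vectors $U_{ij}$ are independent, are identically distributed within groups, and have uniform margins. Put
\[
c_{i\ell m}(u,v)=P(U_{i1\ell}\le u,\,U_{i1m}\le v)-uv,\qquad
\Sigma=\bigoplus_{i=1}^k\frac1{n_i}\big(s_{i\ell}s_{im}c_{i\ell m}(p,p)\big)_{\ell,m}.
\]
In fixed dimension the vector $\hat q$ of sample quantiles is approximately $N(q,\Sigma)$ \citep{BR}. The next condition is used only to express the power in terms of $\Sigma$.

\begin{ass}\label{ass:cop}
For all $i$ and $\ell\ne m$, either $|c_{i\ell m}(p,p)|\ge1/K$, or $c_{i\ell m}$ has a $K$-Lipschitz gradient on $I^2$.
\end{ass}

One constant $K$ serves for all Gaussian copulas, singular ones included. The first alternative applies to correlations of modulus at least $1/2$, and the second to all others.

The obstacle in high dimensions is the following. A sum of $d$ weakly correlated squares has relative spread $d^{-1/2}$, whereas the linear approximation of a sample quantile has relative error $n^{-1/4}$. For $d\gg\sqrt n$ these errors must therefore cancel across components. Our statistic is built so that they do.

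\section{Statistical Methods}\label{sec:methods}

\subsection{Construction of Tests}
Let $M$ be a deterministic positive semidefinite matrix with the same kernel as $T$. The ANOVA-type statistic corresponds to $M=T$. The modified ANOVA-type statistic corresponds to $M=(TD_0T)^+$ with a positive definite diagonal matrix $D_0$. For vectors $x$ and symmetric matrices $A$ we write
\[
|x|_M^2=x^\top Mx,\qquad\|A\|_M=\|M^{1/2}AM^{1/2}\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm.

Arrange group $i$ in the $2N_i$ pairs $(X_{i,2j-1},X_{i,2j})$. A \emph{split} divides the pairs of each group into two folds of $N_i$ pairs, uniformly at random and independently across groups. For fold $f\in\{1,2\}$, let $\hat q_f^+\in\R^{kd}$ contain the group-wise sample quantiles of the first members of its pairs, and $\hat q_f^-$ those of the second members. Draw $L$ independent splits, independently of the data, and set
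\begin{equation}\label{eq:S}
S=\frac1L\sum_{\text{splits}}Y_1^\top MY_2,\qquad Y_f=\tfrac12(\hat q_f^++\hat q_f^-).
\end{equation}
One may take $L=n$. Any choice with $L\to\infty$ and $\log L=o(n)$ will do.

The law of $S$ is governed by a slightly smoothed version of $\Sigma$. Let $\beta_i$ be the density of the sample quantile of $N_i$ independent uniform variables, and define
\begin{equation}\label{eq:psi}
\psi_{ij\ell}=\int_I\big(u-\ind\{U_{ij\ell}\le u\}\big)\beta_i(u)Q'_{i\ell}(u)\,du,\qquad
\Gamma=\bigoplus_{i=1}^k\Gamma_i,\quad\Gamma_i=\frac{\Cov(\psi_{i1})}{n_i},
\end{equation}
where $\psi_{ij}=(\psi_{ij\ell})_{\ell\le d}$. For a covariance matrix $G$ let
\[
B_G(q)=|q+Z|_M^2-\tr(MG),\qquad Z\sim N(0,G).
\]
Then $B=B_\Gamma(0)$ has the law of $\sum_j\lambda_j(\chi_j^2-1)$, where the $\chi^2_j$ are independent $\chi^2$ variables with one degree of freedom and the $\lambda_j$ are the eigenvalues of $M\Gamma$.

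Let $W$ be any diagonal matrix with $M\preceq W$ in the positive semidefinite order. It enters only the error bounds. We assume $\tau=\|\Gamma\|_M>0$ and put
\begin{gather*}
\kappa=\frac{\|\Gamma\|_W}{\tau},\qquad V=\tr(W\Gamma),\qquad \nu=\frac{V^2}{\tau^2},\qquad\delta^2=\frac{|q|_M^2}{\tau},\\
\eta=\kappa\,\omega_n^{1/2}+\sqrt\nu\,\omega_n^2+L^{-1/2}+Lkd\,e^{-\eps^2n/2}.
\end{gather*}
The number $\nu$ is an effective dimension, similar to Box's degrees of freedom, and $\delta\ge0$ is a signal-to-noise ratio.

\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass:marg} hold.
\begin{enumerate}
\item We have
\[
\sup_{x\in\R}\big|P(S\le x)-P(B_\Gamma(q)\le x)\big|\le C(1+\delta)^3\eta^{1/16}.
\]
Under $\mathcal H_0$, $\delta=0$ and $B_\Gamma(q)=B$.
\item If $\eta\to0$ and $\delta\to\infty$, then $S/|q|_M^2\to1$ in probability.
\end{enumerate}
\end{theorem}

\subsection{Admissible Designs and Dimensions}
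For the usual MANOVA hypotheses, $\eta$ can be bounded without any knowledge of the dependence.

\begin{prop}\label{prop:kappa}
We always have $\kappa\ge1$ and $\nu\le\kappa^2kd$.
\begin{enumerate}
\item If the $k$ diagonal $d\times d$ blocks of $M$ are diagonal matrices, then $W=k\operatorname{diag}(M)$ is admissible and gives $\kappa\le k$.
\item If $M=T_0\otimes I_d$ for an orthogonal projection $T_0$ whose diagonal entries are at least $t>0$, then $W=I_{kd}$ gives $\kappa\le1/t$.
\end{enumerate}
\end{prop}

Part i) covers every hypothesis $T=T_0\otimes I_d$, both for $M=T$ and for $M=(TD_0T)^+$. For fixed $k$ and $L=n$ we thus obtain $\eta\to0$ whenever $d\,\omega_n^4\to0$. In the Lipschitz case this is the condition
\[
d=o(n^2).
\]
For densities with H\"older exponent $s\in(0,1]$ it is $d=o(n^{2s})$. The bound does not depend on $D_0$. Hence $D_0$ may be computed in any way from held-out observations, and the results apply conditionally on them.

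Part ii) gives $\kappa\le2$ for the one-way hypothesis and $\kappa\le4$ for the two-way interaction. In the Lipschitz case these hypotheses only require $kd=o(n^2)$.

Finally, in the setting of \citet{BDP} take $M=T$ and $W=I_{kd}$. If the limit of $nT\Sigma T$ is nonzero, then $\kappa$ and $\nu$ are bounded by Lemma~\ref{lem:lin}\,ii). So $\eta\to0$ holds there under their assumptions.

\subsection{Bootstrapping the Test Statistic}
Exchange the two members of each pair with probability $1/2$, independently over the pairs and of everything else. With the same $L$ splits, compute the quantile vectors $\hat q_f^{*\pm}$ from the exchanged data, and set
\begin{equation}\label{eq:Sstar}
S^*=\frac1L\sum_{\text{splits}}Y_1^{*\top}MY_2^*,\qquad Y_f^*=\tfrac12(\hat q_f^{*+}-\hat q_f^{*-}).
\end{equation}
One set of exchanges is used for all splits. Let $P^*$ denote probability given the data and the splits.

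\begin{theorem}\label{thm:boot}
Let Assumption~\ref{ass:marg} hold. Under $\mathcal H_0$ and under every alternative,
\[
E\sup_{x\in\R}\big|P^*(S^*\le x)-P(B\le x)\big|\le C\eta^{1/16}.
\]
\end{theorem}

Fix $\alpha\in(0,1)$. Let $b^*_\alpha$ be the $(1-\alpha)$-quantile of $S^*$ under $P^*$, and let $b_\alpha(G)$ be that of $B_G(0)$. Our test is $\varphi^*=\ind\{S>b_\alpha^*\}$.

\begin{cor}\label{cor:test}
Let Assumption~\ref{ass:marg} hold and let $\eta\to0$. Then, for every sequence of vectors $q$,
\begin{equation}\label{eq:power}
E\varphi^*-P\big(B_\Gamma(q)>b_\alpha(\Gamma)\big)\to0 .
\end{equation}
In particular, $E\varphi^*\to\alpha$ under $\mathcal H_0$, and $E\varphi^*\to1$ if $\delta\to\infty$. If in addition $\nu=o(n)$ or Assumption~\ref{ass:cop} holds, then \eqref{eq:power} also holds with $\Sigma$ in place of $\Gamma$.
\end{cor}

With $\Sigma$, the probability in \eqref{eq:power} is the power of the test based on $|\hat q|_M^2$ in the model $\hat q\sim N(q,\Sigma)$ with known $\Sigma$. We call it the \emph{Gaussian power}. Thus the use of quarter samples costs nothing asymptotically.

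\section{Limits on the Dimension}\label{sec:limits}

\subsection{The Original Statistic}
Let $\hat q^*$ be the quantile vector of a group-wise Efron bootstrap sample. Up to scaling, the statistics of \citet{BDP} with weight matrix $M$ are
\[
\bar S=|\hat q|_M^2,\qquad\bar S^*=|\hat q^*-\hat q|_M^2 .
\]

\begin{theorem}\label{thm:plug}
Let $Z\sim N(0,\Sigma)$.
\begin{enumerate}
\item Let Assumption~\ref{ass:marg} hold, $\sqrt\nu\,(n^{-1/4}+\omega_n)\to0$ and $\log(kd)=o(n)$. Under $\mathcal H_0$, the Kolmogorov distance between the laws of $\bar S$ and $|Z|_M^2$ tends to zero. For every $q$, the same holds in probability for the conditional law of $\bar S^*$.
\item Let $k=2$, $n_1=n_2=n$, $p=1/2$, $M=P_2\otimes I_d$ and $d/\sqrt n\to\infty$. There are distributions on $\R^d$ with standard normal margins for which both conclusions of i) fail when the two groups share this distribution.
\end{enumerate}
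\end{theorem}

In the Lipschitz case with bounded $\kappa$ and $k$, the threshold for these approximations is therefore $d\asymp\sqrt n$. The statistics in i) are $O_P(\tau\sqrt\nu)$. Hence i) extends to estimated weights that lie between $(1-r_n)M$ and $(1+r_n)M$ with $r_n=o_P(\nu^{-1/2})$, which in fixed dimension is mere consistency. Part ii) shows that the breakdown occurs even if the weights are known. It concerns the two approximations, and we make no claim about the limiting level of the original test in that example.

\subsection{Arbitrary Tests}
Let $k=2$, $n_1=n_2=n$, $M=T=P_2\otimes I_d$ and $\omega(h)=Kh$, where $K$ is sufficiently large in terms of $p$ and $\eps$. Let $E_\theta$ denote expectation when the two groups follow $N(\theta,I_d)$ and $N(0,I_d)$.

\begin{theorem}\label{thm:minimax}
Put $\rho_n=\sqrt d/n+d/n^2$, and let $r_n>0$.
\begin{enumerate}
\item Let $\varphi_n$ be any tests with asymptotic level at most $\alpha$, uniformly over the null distributions satisfying Assumptions~\ref{ass:marg} and~\ref{ass:cop}. If $r_n^2/\rho_n\to0$, then $\limsup_n\inf_{|\theta|=r_n}E_\theta\varphi_n\le\alpha$.
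\item If $r_n^2/\rho_n\to\infty$ and $\log d=o(n)$, there are tests $\varphi_n$ with asymptotic level at most $\alpha$, uniformly over the null distributions satisfying Assumption~\ref{ass:marg}, such that $\inf_{|\theta|\ge r_n}E_\theta\varphi_n\to1$.
\end{enumerate}
\end{theorem}

The Gaussian power tends to one as soon as $|\theta|^2\gg\sqrt d/n$. If $d/n^2\to\infty$, we can choose $\sqrt d/n\ll r_n^2\ll d/n^2$, and part i) shows that no valid test attains this power. The order $n^2$ in Corollary~\ref{cor:test} is thus optimal among all tests. The tests in part ii) are $\varphi^*$ combined with one additional threshold for $S$.

\section{Conclusion and Outlook}
Cross-fitting raises the range of the distributional approximations in quantile-based MANOVA from $d=o(\sqrt n)$ to $d=o(n^2)$. The resulting test is asymptotically exact under arbitrary dependence. Beyond the order $n^2$, the validity of a test for skewed and dependent data forces a loss of power even for normal data.

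We have not optimised the exponent $1/16$, and the small-sample behaviour remains to be studied by simulation. Optimality is proved only in the Lipschitz case, so the best range for rougher densities is open. It would also be useful to estimate the weights $D_0$ without holding out observations.

\appendix
\section{Mathematical Foundation}
We write $\|\cdot\|_2$ for the $L^2(P)$ norm.

\subsection{Linearisation of a Vector of Sample Quantiles}
Fix a group, suppress its index, and consider $N=N_i$ of its observations. Let $r=\lceil Np\rceil$, and let $\hat u_\ell$ be the $r$-th order statistic of $U_{1\ell},\dots,U_{N\ell}$. The sample quantile of component $\ell$ is $Q_\ell(\hat u_\ell)$. We have $\hat u_\ell\le u$ exactly when at least $Np$ of the $U_{j\ell}$ are at most $u$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:tail}
\max\big\{P(\hat u_\ell>p+h),\,P(\hat u_\ell\le p-h)\big\}\le e^{-2Nh^2},\qquad h\ge0 .
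\end{equation}
Let $\Pi u$ be the point of $I$ nearest to $u$, and let $\tilde q_\ell=Q_\ell(\Pi\hat u_\ell)$ be the truncated sample quantile. Define $\mu_\ell=E\tilde q_\ell$, and define $R_\ell$ and $\gamma_{\ell m}$ by
\[
\tilde q_\ell=\mu_\ell+\frac1N\sum_{j=1}^N\psi_{j\ell}+R_\ell,\qquad
\Cov(\psi_{1\ell},\psi_{1m})=s_\ell s_m\gamma_{\ell m}.
\]

\begin{lemma}\label{lem:lin}
There is a constant $c_0>0$ such that the following holds for all $\ell,m$ if $\omega_N\le c_0$.
\begin{enumerate}
\item $|\mu_\ell-q_\ell|\le Cs_\ell\omega_NN^{-1/2}$, $|\psi_{j\ell}|\le Cs_\ell$ and $\gamma_{\ell\ell}\ge p(1-p)/2$.
\item $|\gamma_{\ell m}-c_{\ell m}(p,p)|\le C(\omega_N|\gamma_{\ell m}|+N^{-1/2})$. Under Assumption~\ref{ass:cop}, $N^{-1/2}$ may be replaced by $\omega_N^2$.
\item $N|\Cov(R_\ell,R_m)|\le Cs_\ell s_m\big(\omega_N^{1/2}|\gamma_{\ell m}|+N^{-1}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
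For $u\in[0,1]$ and $h=|u-p|$ we have
\begin{equation}\label{eq:taylor}
|Q_\ell(\Pi u)-q_\ell-s_\ell(u-p)|\le Cs_\ell\,h\,\omega(h),\qquad\omega(h)\le\omega_N(1+\sqrt Nh).
\end{equation}
The first bound follows from Assumption~\ref{ass:marg}, using $\omega(h)\ge\eps$ for $u\notin I$. The second follows from concavity. By \eqref{eq:tail} and \eqref{eq:taylor},
$\|\tilde q_\ell-q_\ell-s_\ell(\hat u_\ell-p)\|_2\le Cs_\ell\omega_NN^{-1/2}$.
The beta variable $\hat u_\ell$ has mean $p+O(N^{-1})$ and variance $p(1-p)/N+O(N^{-2})$. Since $\omega_N\ge N^{-1/2}$, this gives the bias bound in i) and
\begin{equation}\label{eq:var}
N\Var(\tilde q_\ell)=s_\ell^2\{p(1-p)+O(\omega_N)\}.
\end{equation}

Put $w_\ell=\ind_I\,\beta Q_\ell'/s_\ell\ge0$. As $\beta$ is the density of $\hat u_\ell$, the same estimates yield
\[
t_\ell:=\int w_\ell=1+O(\omega_N),\qquad
\int(u-p)w_\ell(u)\,du=O(\omega_NN^{-1/2}),\qquad
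\int(u-p)^2w_\ell(u)\,du\le\frac CN .
\]
In particular $|\psi_{j\ell}|\le Cs_\ell$. By \eqref{eq:psi},
\[
\gamma_{\ell m}=\iint c_{\ell m}(u,v)\,w_\ell(u)w_m(v)\,du\,dv .
\]
Write $c=c_{\ell m}(p,p)$. For every copula, $c_{\ell m}$ is $1$-Lipschitz in each variable. Hence $|\gamma_{\ell m}-t_\ell t_mc|\le CN^{-1/2}$. If $\ell=m$ or $|c|\ge1/K$, this is at most $C\omega_N|c|$. If the gradient of $c_{\ell m}$ is $K$-Lipschitz, Taylor's formula gives the bound $C\omega_NN^{-1/2}\le C\omega_N^2$ instead. This proves ii) with $\omega_N|c|$ in place of $\omega_N|\gamma_{\ell m}|$. For small $c_0$, the stated form follows from $|c|\le|\gamma_{\ell m}|+|\gamma_{\ell m}-c|$. In particular $\gamma_{\ell\ell}=p(1-p)+O(\omega_N)$, which completes i).

For iii), start from
\[
\tilde q_\ell=Q_\ell(p-\eps)+\int_Ig_\ell(u)Q_\ell'(u)\,du,\qquad g_\ell(u)=\ind\{\hat u_\ell>u\}.
\]
For fixed $u$, $g_\ell(u)$ is a function of the independent standardised two-point variables
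$y_{j\ell}(u)=(u-\ind\{U_{j\ell}\le u\})/\sqrt{u(1-u)}$.
It therefore has an orthonormal expansion
\[
g_\ell(u)=\sum_{A\subset\{1,\dots,N\}}a_A(u)\prod_{j\in A}y_{j\ell}(u).
\]
Observation $j$ determines the value of $g_\ell(u)$ exactly when $r-1$ of the other $N-1$ observations are at most $u$. This event has probability $\beta(u)/N$. Hence the terms with $|A|=1$ sum to
\begin{equation}\label{eq:first}
\frac{\beta(u)}N\sum_{j=1}^N\big(u-\ind\{U_{j\ell}\le u\}\big).
\end{equation}
Consequently $R_\ell=\int_I\bar g_\ell(u)Q'_\ell(u)\,du$, where $\bar g_\ell(u)$ collects the terms with $|A|\ge2$. In particular $R_\ell$ is orthogonal to every function of a single observation, and \eqref{eq:var} gives
\begin{equation}\label{eq:varR}
N\Var(R_\ell)=N\Var(\tilde q_\ell)-s_\ell^2\gamma_{\ell\ell}\le Cs_\ell^2\omega_N .
\end{equation}

For $u,v\in I$ let $\varrho=E[y_{1\ell}(u)y_{1m}(v)]$. Then $|\varrho|\le1$ and $|\varrho|\le C(|c|+|u-p|+|v-p|)$. By independence of the observations, products over different sets $A$ are orthogonal even when they belong to different components and levels. Thus
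\[
\big|E[\bar g_\ell(u)\bar g_m(v)]\big|
=\Big|\sum_{|A|\ge2}a_A(u)a_A(v)\varrho^{|A|}\Big|
\le\varrho^2\sqrt{\Var g_\ell(u)\Var g_m(v)}
\le\varrho^2e^{-N(u-p)^2-N(v-p)^2},
\]
where the last step uses \eqref{eq:tail}. Integrating over $I^2$ and applying ii), we obtain
\[
N|\Cov(R_\ell,R_m)|\le Cs_\ell s_m(c^2+N^{-1})\le Cs_\ell s_m(\gamma_{\ell m}^2+N^{-1}).
\]
By \eqref{eq:varR}, the left side is also at most $Cs_\ell s_m\omega_N$. Now iii) follows from $\min(\omega_N,\gamma_{\ell m}^2)\le\omega_N^{1/2}|\gamma_{\ell m}|$.
\end{proof}

\subsection{Quadratic Forms}

\begin{lemma}\label{lem:inv}
Let $\xi_a$ be finitely many independent centred vectors with $|\xi_a|\le b$ and covariance matrices $G_a$. Suppose that $G=\sum_aG_a$ satisfies $\|G\|_F\le2$ and $G_a\preceq2G/n$ for all $a$. Let $x$ be a vector, let $J$ be symmetric with operator norm at most $1$, and let $Z\sim N(0,G)$. Then the characteristic functions of
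\[
2x^\top\sum_a\xi_a+\sum_{a\ne a'}\xi_a^\top J\xi_{a'}
\qquad\text{and}\qquad
2x^\top Z+Z^\top JZ-\tr(JG)
\]
differ at $t$ by at most $C(1+|x|)^3(b+b^2)|t|^3+C|t|n^{-1/2}$.
\end{lemma}

\begin{proof}
Replace the $\xi_a$ one at a time by independent vectors $Z_a\sim N(0,G_a)$. Note that $E|y^\top Z_a|^3\le CE|y^\top\xi_a|^3$ for every fixed $y$. At step $a$, the first statistic depends on $\xi_a$ only through the summand $2\xi_a^\top(x+J\Xi_a)$, where $\Xi_a$ is the current sum of the other vectors. The first two moments of $\xi_a$ and $Z_a$ agree. By Taylor's formula, the step changes the characteristic function by at most $C|t|^3E|\xi_a^\top(x+J\Xi_a)|^3$.

We have $\sum_aE|\xi_a^\top x|^3\le b|x|\,x^\top Gx\le2b|x|^3$. Rosenthal's inequality, applied given $\xi_a$, yields
\[
E|\xi_a^\top J\Xi_a|^3\le CE(\xi_a^\top JGJ\xi_a)^{3/2}+C\sum_{a'\ne a}E|\xi_a^\top J\xi_{a'}|^3\le C(b+b^2)\tr(JGJG_a).
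\]
These traces sum to $\tr(JGJG)\le4$. After all replacements, the statistic differs from the second one, with $Z=\sum_aZ_a$, by $\sum_aZ_a^\top JZ_a-\tr(JG)$. This variable is centred, with variance at most
$2\sum_a\tr(G_a^2)\le4n^{-1}\sum_a\tr(G_aG)\le16/n$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\tau=1$.
\begin{enumerate}
\item For $h>0$, $\sup_xP(|B_\Gamma(q)-x|\le h)\le C\sqrt h$. For every random variable $Y$ and every $t_0>0$,
\[
\sup_x|P(Y\le x)-P(B_\Gamma(q)\le x)|\le C\int_{-t_0}^{t_0}\frac{|Ee^{\ii tY}-Ee^{\ii tB_\Gamma(q)}|}{|t|}\,dt+Ct_0^{-1/2}.
\]
\item If $\|G-\Gamma\|_M\le1$, then $|Ee^{\ii tB_G(q)}-Ee^{\ii tB_\Gamma(q)}|\le C|t|(1+\delta)\|G-\Gamma\|_M^{1/2}$.
\item For $0<h\le\min(\alpha,1-\alpha)/2$, we have $b_{\alpha-h}(\Gamma)-b_{\alpha+h}(\Gamma)\le C_\alpha h^{1/4}$ and $|b_\alpha(\Gamma)|\le C_\alpha$, where $C_\alpha$ depends only on $\alpha$.
\end{enumerate}
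\end{lemma}

\begin{proof}
i) By \citet{CW}, a nonconstant polynomial $F$ of degree at most two in a Gaussian vector satisfies $P(|F|\le h\|F\|_2)\le C\sqrt h$ with an absolute constant. Since $\Var B_\Gamma(q)\ge2$, the first claim follows. The smoothing inequality \citep[Chapter~V, Theorem~1]{Pet} bounds the Kolmogorov distance by an absolute multiple of the displayed integral plus $C\sup_xP(|B_\Gamma(q)-x|\le C/t_0)$. This gives the second claim.

ii) Write $M^{1/2}(G-\Gamma)M^{1/2}=A_+-A_-$ with the positive and negative parts $A_\pm$. Then $M^{1/2}GM^{1/2}+A_-=M^{1/2}\Gamma M^{1/2}+A_+$. So the two Gaussian vectors $M^{1/2}Z$ acquire the same law if we add independent vectors $Z_\pm\sim N(0,A_\pm)$. This changes the centred quadratic forms by $2(q+Z)^\top M^{1/2}Z_\pm+|Z_\pm|^2-\tr A_\pm$. The second moment of this variable is at most $C(1+\delta^2)\|A_\pm\|_F$.

iii) Write $B=\sum_j\lambda_j(z_j^2-1)$ with independent standard normal $z_j$ and $\sum_j\lambda_j^2=1$. Truncate $B$ at $x=b_{\alpha+h}(\Gamma)$ and $y=b_{\alpha-h}(\Gamma)$. The truncated variable has variance at least $(\alpha-h)(1-\alpha-h)(y-x)^2$. By the Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality, this variance is at most $4E[\sum_j\lambda_j^2z_j^2\,\ind\{x<B<y\}]\le4\sqrt{6h}$. The last claim is Chebyshev's inequality.
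\end{proof}

\section{Proofs}
Since $M\preceq W$, the matrix $M^{1/2}$ is the product of a contraction and $W^{1/2}$. For symmetric $A$ we therefore have
\begin{equation}\label{eq:dom}
\|A\|_M^2\le\|A\|_W^2=\sum_{j,j'}W_{jj}W_{j'j'}A_{jj'}^2 .
\end{equation}
Concavity gives $\omega_{N_i}\le2\omega_n$, so Lemma~\ref{lem:lin} applies to all groups once $\omega_n\le c_0/2$. Let $v_{i\ell}$ be $s_{i\ell}^2/n_i$ times the corresponding diagonal entry of $W$. Then $V=\sum v_{i\ell}\gamma_{i\ell\ell}$, and Lemma~\ref{lem:lin}\,i) gives
\begin{equation}\label{eq:V}
C^{-1}V\le\sum_{i,\ell}v_{i\ell}\le CV .
\end{equation}
Multiplying $M$ and $W$ by a common positive factor changes none of the assertions. We use this to normalise $\tau=1$ where stated, in which case $V=\sqrt\nu$.

\subsubsection*{Proof of Proposition~\ref{prop:kappa}}
The general bounds follow from \eqref{eq:dom} and $V\le\sqrt{kd}\,\|\Gamma\|_W$. With the $d\times d$ blocks $M_{ii'}$ of $M$,
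\[
\tau^2=\sum_{i,i'}\|\Gamma_i^{1/2}M_{ii'}\Gamma_{i'}^{1/2}\|_F^2\ge\sum_i\|\Gamma_i\|_{M_{ii}}^2 .
\]
In case i), the Cauchy--Schwarz inequality gives $M\preceq k\bigoplus_iM_{ii}=W$, and the last sum equals $\|\Gamma\|_W^2/k^2$. In case ii), it is at least $t^2\|\Gamma\|_F^2$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:law}}
Normalise $\tau=1$ and put $\eta_0=\kappa\omega_n^{1/2}+V\omega_n^2$, so that $n^{-1/4}\le\eta_0\le\eta$. We first derive an expansion that requires only $\omega_n\le c_0/2$.

Let $\tilde S$ be the statistic \eqref{eq:S} computed from truncated quantiles. By \eqref{eq:tail},
\begin{equation}\label{eq:trunc}
P(S\ne\tilde S)\le8Lkd\,e^{-\eps^2n/2}.
\end{equation}
Index the pairs by $a=(i,j)$. Let $\xi_a^\pm\in\R^{kd}$ equal $(\psi_{i,2j-1}\pm\psi_{i,2j})/n_i$ in block $i$ and zero elsewhere. For either sign these vectors are independent and centred. Their covariance matrices $G_a$ satisfy $\sum_aG_a=\Gamma$ and $G_a\preceq2\Gamma/n$. Stack the means from Lemma~\ref{lem:lin} into $\mu\in\R^{kd}$, and let $\Delta$ be the block diagonal covariance matrix of the stacked remainders. Lemma~\ref{lem:lin}, \eqref{eq:dom}, \eqref{eq:V} and $n^{-1}\le\omega_n^2$ give
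\begin{equation}\label{eq:small}
|\mu-q|_M^2\le CV\omega_n^2,\qquad|\xi_a^\pm|_M^2\le\frac{CV}n,\qquad\|\Delta\|_M\le C\Big(\kappa\omega_n^{1/2}+\frac Vn\Big).
\end{equation}
All three quantities are at most $C\eta_0$.

Fix a split. The truncated version of $Y_f$ is $\mu+H_f+\bar R_f$, where $H_f=2\sum_{a\in\text{fold }f}\xi_a^+$. The pairs $(H_1,\bar R_1)$ and $(H_2,\bar R_2)$ are centred and independent, with $\Cov(H_f)=2\Gamma$ and $\Cov(\bar R_f)=\Delta/2$. Put $\Xi=\sum_a\xi_a^+$. The summand of $\tilde S$ belonging to this split equals
\[
|\mu|_M^2+2\mu^\top M\Xi+H_1^\top MH_2
+\mu^\top M(\bar R_1+\bar R_2)+H_1^\top M\bar R_2+\bar R_1^\top MH_2+\bar R_1^\top M\bar R_2 .
\]
By independence of the folds,
\begin{gather*}
E\{\mu^\top M(\bar R_1+\bar R_2)\}^2\le|\mu|_M^2\|\Delta\|_M,\qquad
E(\bar R_1^\top M\bar R_2)^2=\tfrac14\|\Delta\|_M^2,\\
E(H_1^\top M\bar R_2)^2=E(\bar R_1^\top MH_2)^2=\tr(M\Gamma M\Delta)\le\|\Delta\|_M .
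\end{gather*}
Replacing $\mu$ by $q$ in the first two terms costs at most $C\{(1+\delta)\sqrt{\eta_0}+\eta_0\}$ in $L^2$. By Minkowski's inequality, these bounds persist after averaging over the splits.

It remains to average $H_1^\top MH_2$. Let $\sigma_a=\pm1$ indicate the fold of pair $a$. Then
\[
H_1^\top MH_2=\sum_{a\ne a'}(1-\sigma_a\sigma_{a'})\,\xi_a^{+\top}M\xi_{a'}^+ .
\]
Let $\vartheta_{aa'}$ be the average of $\sigma_a\sigma_{a'}$ over the $L$ splits. For $a\ne a'$ we have $|E\sigma_a\sigma_{a'}|\le4/n$, so $E\vartheta_{aa'}^2\le L^{-1}+16n^{-2}$. Terms belonging to different sets $\{a,a'\}$ are orthogonal, and hence
\[
E\Big(\sum_{a\ne a'}\vartheta_{aa'}\xi_a^{+\top}M\xi_{a'}^+\Big)^2
=2\sum_{a\ne a'}E\vartheta_{aa'}^2\tr(MG_aMG_{a'})\le2(L^{-1}+16n^{-2}).
\]
With $D=2q^\top M\Xi+\sum_{a\ne a'}\xi_a^{+\top}M\xi_{a'}^+$ we have thus shown
\begin{equation}\label{eq:exp}
\|\tilde S-\delta^2-D\|_2\le C\{(1+\delta)\sqrt{\eta_0}+\eta_0+L^{-1/2}\},\qquad\|D\|_2\le C(1+\delta).
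\end{equation}

Part ii) follows from \eqref{eq:trunc} and \eqref{eq:exp}. In part i) we may assume that $\eta$ is below a small constant, because the claim is trivial otherwise. Then $\omega_n\le\eta^2\le c_0/2$. Apply Lemma~\ref{lem:inv} to the vectors $M^{1/2}\xi_a^+$, with $x=M^{1/2}q$, the identity matrix for $J$, and $b=C\sqrt\eta$. Together with \eqref{eq:exp}, this gives
\[
|Ee^{\ii t\tilde S}-Ee^{\ii tB_\Gamma(q)}|\le C(1+\delta)^3\sqrt\eta\,(|t|+|t|^3).
\]
Lemma~\ref{lem:gauss}\,i) with $t_0=\eta^{-1/8}$ and \eqref{eq:trunc} complete the proof. \qed

\subsubsection*{Proof of Theorem~\ref{thm:boot}}
Keep the preceding notation. We may let $P^*$ condition on the $U_{ij}$ as well, since this does not change the conditional law of $S^*$. Let $e_a=-1$ if pair $a$ is exchanged and $e_a=1$ otherwise. Given these signs, the exchanged sample has the law of the original sample. Hence \eqref{eq:trunc} holds for $S^*$ and its truncated version $\tilde S^*$.

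In $Y_f^*$ the mean $\mu$ cancels. The linear part is $2\sum_{a\in\text{fold }f}e_a\xi_a^-$, and the remainder again has covariance $\Delta/2$. For $\omega_n\le c_0/2$, the calculation leading to \eqref{eq:exp} therefore gives
\begin{equation}\label{eq:expstar}
\|\tilde S^*-D^*\|_2\le C(\sqrt{\eta_0}+\eta_0+L^{-1/2}),\qquad
D^*=\sum_{a\ne a'}e_ae_{a'}\xi_a^{-\top}M\xi_{a'}^-,\qquad\|D^*\|_2\le\sqrt2 .
\end{equation}

Assume again that $\eta$ is small. Let $\phi$ be the characteristic function of $B$. Define $D^{**}$ like $D^*$, with an independent set of signs $\tilde e_a$. The vectors $(e_aM^{1/2}\xi_a^-,\,\tilde e_aM^{1/2}\xi_a^-)$ are independent and centred, and their two halves are uncorrelated. Lemma~\ref{lem:inv}, with $x=0$ and with $J=I_{kd}\oplus0$ and $J=I_{kd}\oplus(-I_{kd})$, shows that
\[
|Ee^{\ii tD^*}-\phi(t)|+\big|Ee^{\ii t(D^*-D^{**})}-|\phi(t)|^2\big|\le C\sqrt\eta\,(|t|+|t|^3).
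\]
Since $D^*$ and $D^{**}$ are conditionally independent and identically distributed,
\[
E|E^*e^{\ii tD^*}-\phi(t)|^2
=Ee^{\ii t(D^*-D^{**})}-2\operatorname{Re}\big(\overline{\phi(t)}\,Ee^{\ii tD^*}\big)+|\phi(t)|^2
\le C\sqrt\eta\,(|t|+|t|^3).
\]
With \eqref{eq:expstar} we obtain $E|E^*e^{\ii t\tilde S^*}-\phi(t)|\le C\eta^{1/4}(|t|^{1/2}+|t|^{3/2})$. Apply Lemma~\ref{lem:gauss}\,i) conditionally and take expectations. For $t_0\ge1$, the expected Kolmogorov distance is at most $C(\eta^{1/4}t_0^{3/2}+t_0^{-1/2})+P(S^*\ne\tilde S^*)$. Choose $t_0=\eta^{-1/8}$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:test}}
Normalise $\tau=1$. For every small fixed $h>0$, Theorem~\ref{thm:boot} gives $b_{\alpha+h}(\Gamma)\le b_\alpha^*\le b_{\alpha-h}(\Gamma)$ with probability tending to one. By Lemma~\ref{lem:gauss}\,iii), $b_\alpha^*-b_\alpha(\Gamma)\to0$ in probability.

By passing to subsequences, we may assume that $\delta$ is bounded or tends to infinity. In the first case, \eqref{eq:power} follows from Theorem~\ref{thm:law}\,i) and Lemma~\ref{lem:gauss}\,i). In the second case, both terms in \eqref{eq:power} tend to one, by Theorem~\ref{thm:law}\,ii) and Chebyshev's inequality.

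Lemma~\ref{lem:lin}\,ii), \eqref{eq:dom} and \eqref{eq:V} give
\begin{equation}\label{eq:GS}
\|\Sigma-\Gamma\|_M\le C\big(\kappa\omega_n+\sqrt\nu\,n^{-1/2}\big),
\end{equation}
with $\omega_n^2$ in place of $n^{-1/2}$ under Assumption~\ref{ass:cop}. Under either additional condition this tends to zero. By Lemma~\ref{lem:gauss}, the Kolmogorov distance between $B_\Sigma(q)$ and $B_\Gamma(q)$ then tends to zero for bounded $\delta$, and $b_\alpha(\Sigma)-b_\alpha(\Gamma)\to0$. The same two cases prove the last claim. \qed

\subsubsection*{Proof of Theorem~\ref{thm:plug}}
i) We begin with a mean-square Bahadur bound in the spirit of \citet{Dut}. Let $\mathbb G$ be the empirical distribution function of $N$ independent uniform variables with order statistics $U_{(j)}$. For $z=j/N$ and $t\in[0,1]$,
\begin{equation}\label{eq:bahadur}
E\{U_{(j)}-z+\mathbb G(t)-t\}^2\le CN^{-1}\big(|t-z|+N^{-1/2}\big).
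\end{equation}
Indeed, $E(U_{(j)}-z)^2=z(1-z)/N+O(N^{-2})$ and $\Var\mathbb G(t)=t(1-t)/N$. Moreover, \eqref{eq:first} with $r=j$, integrated over $(0,1)$, gives
\[
N\Cov\big(U_{(j)},\,t-\mathbb G(t)\big)=E\{\min(U_{(j)},t)-U_{(j)}t\}=z(1-z)+O\big(|t-z|+N^{-1/2}\big).
\]

For a single component, a bootstrap sample can be generated as $\mathbb G^{-1}(U_j^\circ)$ from an independent uniform sample with empirical distribution function $\mathbb G^\circ$. Put $r=\lceil Np\rceil$ and $j^*=\lceil NU^\circ_{(r)}\rceil$. The bootstrap quantile is $\hat u^*=U_{(j^*)}$, and the bootstrap distribution function satisfies $\mathbb G^*(p)=\mathbb G^\circ(\mathbb G(p))$. Up to an error of at most $2/N$, the variable $\hat u^*-p+\mathbb G^*(p)-p$ equals
\[
\{U_{(j^*)}-j^*/N+\mathbb G(p)-p\}+\{U^\circ_{(r)}-r/N+\mathbb G^\circ(\mathbb G(p))-\mathbb G(p)\}.
\]
Apply \eqref{eq:bahadur} to each bracket, conditionally on the other sample. Both brackets have $L^2$ norm $O(N^{-3/4})$. Two applications of Hoeffding's inequality also give
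\begin{equation}\label{eq:tailstar}
P(|\hat u^*-p|>h)\le4e^{-Nh^2/2}.
\end{equation}

Now normalise $\tau=1$, use these facts with $N=n_i$, and put $h_n=n^{-1/4}+\omega_n$. Let $\Lambda$ and $\Lambda^*$ have the entries $s_{i\ell}(p-\mathbb G_{i\ell}(p))$ and $s_{i\ell}(p-\mathbb G^*_{i\ell}(p))$. Since $\log(kd)=o(n)$, truncation changes no quantile, with probability tending to one. Hence \eqref{eq:taylor} and \eqref{eq:V} yield
\[
|\hat q-q-\Lambda|_M+|\hat q^*-q-\Lambda^*|_M=O_P(\sqrt Vh_n),\qquad|\Lambda|_M+|\Lambda^*|_M=O_P(\sqrt V).
\]
As $Vh_n\to0$, we obtain $\bar S^*=|\Lambda^*-\Lambda|_M^2+o_P(1)$ and, under $\mathcal H_0$, $\bar S=|\Lambda|_M^2+o_P(1)$.

The vector $\Lambda$ is a sum of independent centred vectors $\xi_{ij}$, one per observation. They have total covariance $\Sigma$ and satisfy $|\xi_{ij}|_M^2\le C\sum_\ell v_{i\ell}/n_i$. Given the $U_{ij}$, the vector $\Lambda^*-\Lambda$ has the same structure, with total covariance
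\[
\hat\Sigma=\sum_{i,j}\xi_{ij}\xi_{ij}^\top-\sum_i\frac1{n_i}\Big(\sum_j\xi_{ij}\Big)\Big(\sum_j\xi_{ij}\Big)^\top .
\]
In both cases, the sum of the squared $M$-norms of the summands has (conditional) variance at most $CV^2/n$. It follows that $\tr\{M(\hat\Sigma-\Sigma)\}=O_P(V/\sqrt n)$. The entries of block $i$ of $\hat\Sigma-\Sigma$ have $L^2$ norms at most $Cs_{i\ell}s_{im}n_i^{-3/2}$. By \eqref{eq:dom}, also $\|\hat\Sigma-\Sigma\|_M=O_P(V/\sqrt n)$. Finally, $V/\sqrt n\to0$, and $\|\Sigma-\Gamma\|_M\to0$ by \eqref{eq:GS} and $\kappa\le V$.

Apply Lemma~\ref{lem:inv} to the off-diagonal parts, with $b=C\sqrt{V/n}$, and then Lemma~\ref{lem:gauss}\,i) and ii). After subtraction of $\tr(M\Sigma)$, the laws of $|Z|_M^2$ and $\bar S$, and in probability the conditional law of $\bar S^*$, all have vanishing Kolmogorov distance from the law of $B$. The $o_P(1)$ terms are absorbed by the first bound in Lemma~\ref{lem:gauss}\,i).

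\medskip
ii) Let $X_{ij\ell}=e_{ij\ell}A_{ij}$, where the $e_{ij\ell}$ are fair signs, the $A_{ij}$ are moduli of standard normal variables, and all are independent. The margins are standard normal and $\Sigma=\frac\pi{2n}I_{2d}$. Thus $2n|Z|_M^2=\pi d+O_P(\sqrt d)$. Let $F_n$ be either $2n\bar S$ or $2n\bar S^*$. The corresponding conclusion of i) would imply
\begin{equation}\label{eq:tight}
F_n=\pi d+O_P(\sqrt d).
\end{equation}
We show that \eqref{eq:tight} is false.

Put $[x]=\max(-1,\min(x,1))$ and $g(x)=x+n^{-3/4}[\sqrt nx]$. This function is odd and increasing, so $g(X_{ij\ell})=e_{ij\ell}g(A_{ij})$. The density of $g(A_{11})$ with respect to the law of $A_{11}$ is $1+O(n^{-1/4})$ on $[0,g(n^{-1/2})]$, an interval of probability $O(n^{-1/2})$. At points $y$ beyond this interval, it equals $\exp(n^{-3/4}y-n^{-3/2}/2)$. Its variance is therefore $O(1/n)$, and the likelihood ratio for all $2n$ variables $A_{ij}$ has bounded second moment. By the Cauchy--Schwarz inequality, \eqref{eq:tight} then also holds for the statistic $F_n^g$ computed from the data $g(X_{ij\ell})$ with the same bootstrap indices. Hence $F_n^g-F_n=O_P(\sqrt d)$.

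Write $x_{i\ell}=\sqrt n\hat q_{i\ell}$ and $x^*_{i\ell}=\sqrt n\hat q^*_{i\ell}$. In the case of $\bar S$, put
\[
y_\ell=x_{1\ell}-x_{2\ell},\qquad z_\ell=[x_{1\ell}]-[x_{2\ell}].
\]
In the case of $\bar S^*$, put
\[
y_\ell=x^*_{1\ell}-x_{1\ell}-x^*_{2\ell}+x_{2\ell},\qquad z_\ell=[x^*_{1\ell}]-[x_{1\ell}]-[x^*_{2\ell}]+[x_{2\ell}].
\]
Order statistics commute with $g$, so $F_n=\sum_\ell y_\ell^2$ and $F_n^g=\sum_\ell(y_\ell+n^{-1/4}z_\ell)^2$. Since $|z_\ell|\le4$,
\[
\frac1d\sum_{\ell=1}^dy_\ell z_\ell=O_P(n^{1/4}d^{-1/2})+O(n^{-1/4})=o_P(1).
\]
The summands are identically distributed and bounded in $L^2$. For the latter, use \eqref{eq:tail} and \eqref{eq:tailstar}, and on the exponentially unlikely event that a median leaves $[-1,1]$, bound it by $\max_{i,j}A_{ij}$. It follows that $E(y_1z_1)\to0$.

On the other hand, the central limit theorem for the median and its bootstrap version \citep{BF} show that $x_{i1}$ and $x^*_{i1}-x_{i1}$, $i=1,2$, converge jointly in law to independent $N(0,\pi/2)$ variables $\zeta_i$ and $\zeta_i^*$. By uniform integrability, $E(y_1z_1)$ converges to
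\[
E\{(\zeta_1-\zeta_2)([\zeta_1]-[\zeta_2])\}\qquad\text{or}\qquad2E\{\zeta_1^*([\zeta_1+\zeta_1^*]-[\zeta_1])\},
\]
respectively. Both limits are positive, because $[\,\cdot\,]$ is nondecreasing and not constant. This is a contradiction. \qed

\subsubsection*{Proof of Theorem~\ref{thm:minimax}}
i) By passing to subsequences, assume either $d\le n^2$ for all $n$ or $d>n^2$ for all $n$. Put $t=r_n/\sqrt d$.

In the first case $nr_n^2/\sqrt d\to0$, and we use the classical mixture argument \citep{IS}. Draw $\theta$ uniformly from $\{-t,t\}^d$. The likelihood ratio of the mixture with respect to $\theta=0$ has second moment $\cosh(nt^2)^d\le\exp\{n^2r_n^4/(2d)\}\to1$. The average power is therefore at most $\alpha+o(1)$.

In the second case $nt\to0$. Take $\theta=t\ind_d$, where $\ind_d$ is the vector of ones, and let $z_p=\Phi^{-1}(p)$. Replace the law of the first group by
\[
(1-w)\,N(t\ind_d,I_d)+w\,N(-\ind_d,I_d),\qquad w=\frac{p-\Phi(z_p-t)}{\Phi(z_p+1)-\Phi(z_p-t)}\le Ct .
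\]
Every margin of this law has $p$-quantile $z_p$, so $\mathcal H_0$ holds. For $t\le1$, its quantiles at the levels in $I$ lie in a fixed compact set. On this set the marginal density is bounded away from zero, and the univariate and bivariate distribution functions have uniformly bounded derivatives up to order two. Thus Assumptions~\ref{ass:marg} and~\ref{ass:cop} hold for large $K$. The replacement changes the law of the whole sample by at most $nw$ in total variation. Hence $E_\theta\varphi_n\le\alpha+o(1)+Cnt=\alpha+o(1)$.

\medskip
ii) Take $W=I_{2d}$ and $L=n$, so that $\kappa\le2$. Choose $a_n\to\infty$ with $a_n\rho_n/r_n^2\to0$. Let $\hat s_{i\ell}$ be the difference between the sample quantiles of levels $p+\eps/2$ and $p-\eps/2$ in component $\ell$ of group $i$. Put
\[
\hat V=\frac1n\sum_{i,\ell}\hat s_{i\ell}^2,\qquad\varphi_n=\varphi^*\,\ind\{S>a_n\hat V/n\}.
\]
By Hoeffding's inequality and $\log d=o(n)$, with probability tending to one all the corresponding uniform order statistics are within $\eps/4$ of their levels. On this event, Assumption~\ref{ass:marg} gives $C^{-1}\le\hat s_{i\ell}/s_{i\ell}\le C$, and \eqref{eq:V} gives $C^{-1}V\le\hat V\le CV$.

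Put $\bar\tau=\tau+V/n$. The expansions \eqref{eq:exp} and \eqref{eq:expstar} did not require $\eta_0$ to be small. Undoing the normalisation and using \eqref{eq:trunc}, we obtain
\begin{equation}\label{eq:rough}
S=|q|_M^2+O_P\big(\bar\tau+|q|_M\sqrt{\bar\tau}\big),\qquad b_\alpha^*=O_P(\bar\tau).
\end{equation}

Consider any sequence of null distributions. Along a subsequence, $V/(n\tau)$ either tends to zero or is bounded away from zero. In the first case $\eta\to0$, and Corollary~\ref{cor:test} gives $E\varphi_n\le E\varphi^*\to\alpha$. In the second case $S=O_P(V/n)$ by \eqref{eq:rough}, so $E\varphi_n\to0$. This proves the claim about the level.

Under the normal alternatives, $\Gamma$ is diagonal with entries of order $1/n$. Hence $\tau\le C\sqrt d/n$, $V\le Cd/n$ and $\bar\tau\le C\rho_n$. For any sequence with $|\theta|\ge r_n$ we have $|q|_M^2=|\theta|^2/2\gg a_n\rho_n$. By \eqref{eq:rough}, $S$ then exceeds both $b_\alpha^*$ and $a_n\hat V/n$ with probability tending to one. \qed

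\end{document}
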